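# REST: Recovery Events and Sham Trials for Optimal Network Reconstruction from a Single SIS Epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

Network reconstruction asks for the contact graph of an epidemic, given only the times at which individuals fall ill and recover. For the susceptible–infected–susceptible (SIS) model, maximum likelihood is NP-hard, and the best previous guarantee requires an observation time at least linear in the number of vertices $n$. We introduce REST, a test that treats each recovery as the treatment in a randomised trial and decides an edge from the trajectories of its two endpoints alone. For connected graphs of maximum degree $\Delta$, a fully infected start and an infection rate $\lambda$ above an absolute constant, we show that the minimax observation time is $\Theta(\lambda\Delta^3\log n)$. REST attains it in polynomial time. More generally, finding the neighbours of all vertices of degree at most $d$ takes time $\Theta(\lambda d^2\Delta\log n)$. We also show that the threshold in $\lambda$ for reconstructing all connected bounded-degree graphs is the critical rate of the one-dimensional contact process.

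## 1 Introduction

Many infections confer no lasting immunity and circulate in a population for a long time. Their standard description is the SIS model, or contact process [1, 2, 3]. Forecasting and vaccination depend on the contact graph, which is rarely known. What can be recorded is who is infected at each moment, so the graph has to be learned from one trajectory of the epidemic.

The usual methods are sparse regression [4] and likelihood maximisation. Prasse and Van Mieghem proved that the latter is NP-hard on worst-case inputs [5]. They also argued from numerical experiments that exact reconstruction needs unrealistically long observations [6]. The statistical difficulty is easy to see. In an endemic state most vertices are infected most of the time, so their states are nearly collinear. The process is also absorbing, and has no useful stationary law.

Elahi, Mürmann and Thiran [7] gave a sample complexity guarantee for a discrete-time SIS model. Sridhar and Ghosh [8] showed that high-degree vertices can be found within a constant observation window. They note that the state of the art for learning the whole network requires time $\Omega(n)$. To our knowledge, it has remained open whether logarithmic time suffices, and how the answer depends on the degrees.

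We introduce REST (Recovery Events and Sham Trials). Recoveries are driven by clocks that ignore the rest of the network, so they can serve as randomised interventions. Our contributions are as follows. (i) We give a two-vertex edge test that is valid from any initial state, for directed and weighted networks, and with any number of hidden vertices. (ii) We determine the minimax observation time up to absolute constants, jointly in the size, the degrees and the infection rate. The lower bound allows the learner to see every vertex and to use unlimited computation. (iii) We locate the infection rate at which reconstruction of all connected bounded-degree graphs becomes possible.

## 2 Preliminaries

Let $V$ be a set of $n$ vertices. The state $X(t)\in\{0,1\}^V$ is a right-continuous Markov chain, where $1$ means infected and $0$ means healthy. An infected vertex $v$ recovers at rate $\gamma_v$. A healthy vertex $v$ becomes infected at rate $\alpha_v+\sum_{u\ne v}\beta_{uv}X_u(t)$. Write
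$$
r_v=\alpha_v+\sum_{u\neq v}\beta_{uv},\qquad O_v(T)=\int_0^T X_v(t)\,dt
$$
for the total incoming rate of $v$ and the time it spends infected.

**Graphical construction.** Take independent Poisson processes of *recovery marks* at $v$ (rate $\gamma_v$), *imports* at $v$ (rate $\alpha_v$) and *arrows* $u\to v$ (rate $\beta_{uv}$). An infection path moves forward in time, may follow arrows, and avoids recovery marks. A vertex is infected exactly when such a path reaches it from an initially infected vertex or an import [2]. Adding arrows or initial infections can therefore only increase $X$.

Let $\kappa_{uv}(\delta)$ be the probability that $(0,\delta]$ contains a time-ordered chain of at least two arrows from $u$ to $v$ through distinct vertices. It bounds the chance of indirect transmission.

**Standard model.** The standard model on a simple graph $G$ has $\gamma_v=1$ and $\alpha_v=0$, with $\beta_{uv}=\lambda$ for adjacent $u,v$ and $\beta_{uv}=0$ otherwise. Denote by $\lambda_c\approx1.65$ its critical rate on $\mathbb Z$.

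An estimator sees $(X(t))_{t\le T}$ and proposes a neighbourhood for each vertex. It *succeeds at level $d$* if it is correct for every vertex of degree at most $d$. Define $T^*(n,\Delta,d,\lambda)$ as the infimum of the $T$ for which some estimator succeeds at level $d$ with probability at least $1/2$, on every connected $G$ of maximum degree at most $\Delta$, when all vertices start infected. The case $d=\Delta$ is exact recovery of $G$.

## 3 Methodology

REST tests one ordered pair $(u,v)$ at a time. Its parameters are a window length $\delta$, a number of trials $m$, and a lower bound $b$ on the rate to be detected. The learner simulates a *sham clock*, which is a Poisson process of rate $1$ independent of the epidemic.

Set $\tau_0=0$. For $i=1,\dots,m$:

1. Let $\sigma_i$ be the first time $t>\tau_{i-1}$ at which $(X_u,X_v)(t-)=(1,0)$ and either $u$ recovers or the sham clock rings. Set $\sigma_i=\infty$ if there is no such time.
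2. Set $Z_i=1$ for a recovery and $Z_i=0$ for a sham ring.
3. Set $Y_i=1$ if $v$ is infected at some time in $(\sigma_i,\sigma_i+\delta]$, and $Y_i=0$ otherwise. Put $\tau_i=\sigma_i+\delta$.

If $\tau_m>T$, REST returns no verdict. Otherwise it computes
$$
D=\frac{\sum_i(1-Z_i)Y_i}{\sum_i(1-Z_i)}-\frac{\sum_iZ_iY_i}{\sum_iZ_i},
$$
with $0/0=0$. It declares an edge $u\to v$ if $D\ge b\delta/2$, and declares no edge otherwise.

The label $Z_i$ is independent of the state of the whole network just before $\sigma_i$. Hence $D$ estimates the causal effect on $v$ of leaving $u$ infected, and no other vertex needs to be observed. Each test makes one pass through the jump times of two vertices. In the standard model, testing all pairs takes $O(n^2(1+T))$ operations in expectation.

## 4 Theoretical Analysis

We first analyse one pair in a general network. Fix $b>0$ and $r\ge\max(1,b)$.

**Assumptions**

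- (C1) $\gamma_u,\gamma_v\in[1/2,2]$.
- (C2) $r_v\le r$, and either $\beta_{uv}=0$ or $\beta_{uv}\ge b$.
- (C3) $\delta(2+r_u+r)\le1/4$ and $\kappa_{uv}(\delta)\le b\delta/4$.

(C1) fixes the unit of time, and the recovery rates need not be known. (C2) separates edges from non-edges. (C3) holds for all sufficiently short windows, and Lemma 1 quantifies this.

**Theorem 1 (Pairwise guarantee).** *Assume (C1)–(C3). Let $\eta\in(0,1/2]$ and*
$$
m=\left\lceil \frac{11000\,r}{b^2\delta}\log\frac7\eta\right\rceil .
$$
*From any initial state, with probability at least $1-\eta$, the following holds for all $T$. REST does not return a wrong verdict, and it returns a verdict whenever $O_u(T)\ge21rm$.*

The condition on $O_u(T)$ can be checked from the data. No mixing or survival assumption is made.

**Corollary 1 (Bounded degree).** *In the standard model, let $G$ have maximum degree at most $\Delta$, let $\deg v\le d\le\Delta$, and let $\lambda d\ge1$. With $b=\lambda$, $r=\lambda d$ and $\delta=1/(16\lambda\Delta)$, Theorem 1 applies and $21rm=O(\lambda d^2\Delta\log(1/\eta))$.*

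Indeed, $2+r_u+r\le4\lambda\Delta$, and Lemma 1 gives $\kappa_{uv}(\delta)\le\lambda^2\Delta\delta^2=b\delta/16$.

**Corollary 2 (Arbitrary hubs).** *In the standard model on any graph, let $\deg u,\deg v\le d$ and $\lambda d\ge1$. With $b=\lambda$, $r=\lambda d$ and $\delta=1/(16\lambda d^2)$, Theorem 1 applies and $21rm=O(\lambda d^4\log(1/\eta))$.*

Here $2+r_u+r\le 4\lambda d$, and Lemma 1 gives $\kappa_{uv}(\delta)\le(\lambda d\delta)^2=b\delta/16$.

**Theorem 2 (Minimax observation time).** *There are absolute constants $c,C,\lambda_0,n_0>0$ such that, for $n\ge n_0$, $4\le d\le\Delta<n$ and $\lambda_0\le\lambda\le n$,*
$$
c\,\lambda d^2\Delta\log n\;\le\;T^*(n,\Delta,d,\lambda)\;\le\;C\,\lambda d^2\Delta\log n .
$$
*REST attains the upper bound with success probability at least $1-1/n$. The lower bound holds throughout $\lambda_0/d\le\lambda\le n$.*

Some restriction on $\lambda$ is unavoidable, because a weak epidemic dies before it reveals the graph.

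**Theorem 3 (Threshold).** *Fix $\lambda>0$ and start the standard model with all vertices infected.*

*(a) If $\lambda>\lambda_c$, there is $C_\lambda$ such that the following holds for all large $n$ and all $\Delta<n$. With $T=C_\lambda\Delta^3\log^3n$, REST recovers any connected graph of maximum degree at most $\Delta$ with probability at least $1-1/n$.*

*(b) If $\lambda<\lambda_c$ and $G$ is a uniformly labelled path, every estimator recovers $G$ with probability $o(1)$, even with $T=\infty$.*

**Proof outline.** Appendix A derives the theorems from five propositions.

1. *Effect of a recovery.* In every state, curing $u$ lowers the chance that $v$ is infected within the window by at least $3b\delta/4$ for an edge, and by at most $b\delta/4$ for a non-edge.
2. *Concentration.* The statistic $D$ is close to the average of these effects, although the trials are dependent.
3. *Supply of trials.* Each trial costs $O(r)$ units of time during which $u$ is infected.
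4. *Persistence.* For large $\lambda$, each vertex of a connected graph is infected for a constant fraction of the time. The failure probability is exponentially small, uniformly in the degrees.
5. *Divergence.* A matching hidden between two expanders leaks $O(1/(\lambda d^2\Delta))$ nats per edge per unit time.

The first three give Theorem 1. The fourth gives the upper bound of Theorem 2, and the fifth gives its lower bound.

## 5 Related Work

**Learning from epidemics.** The closest results are those on SIS reconstruction [4–8]. A larger literature studies independent cascades, in which each vertex is infected at most once and the learner sees many independent outbreaks. There, $\mathrm{poly}(\Delta)\log n$ cascades suffice under correlation decay [9], complete spreading [10], incoherence [11] or a restricted eigenvalue condition [12]. We observe one recurrent trajectory and place no condition on a design matrix.

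**Local tests for dynamics.** Bresler, Gamarnik and Shah [13] learn Ising models from Glauber dynamics by examining two vertices over short windows. Gaitonde, Moitra and Mossel [14] do so when only changes of state are seen. Our use of short windows to suppress indirect influence follows these works. Lepperød et al. [15] use the refractory periods of neurons as natural instruments for inferring connectivity. In REST, the sham clock turns recoveries into an exactly randomised experiment.

**Survival of the contact process.** Long extinction times are known on expanders [16] and, for $\lambda>\lambda_c$, on all connected graphs [17, 18]. Our Lemma 5 is a form of the birth–death comparison in [16]. Proposition 4 combines the contour method of oriented percolation [19] with Sekanina's ordering of a tree [20]. Fano's inequality is a standard route to lower bounds for graph selection [21].

## 6 Conclusion

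The contact graph of an endemic SIS process can be learned from one trajectory of length $\Theta(\lambda\Delta^3\log n)$, in polynomial time. In the worst case, a test that sees only two vertices at a time is within a constant factor of any estimator that sees the whole network.

**Limitations.** We assume exact transition times, Markovian recoveries and known bounds on the rates and degrees. The constants are not optimised. For $\lambda_c<\lambda<\lambda_0$, our upper bound over all connected graphs has an extra factor $\log^2n$, and we do not treat $\lambda=\lambda_c$. Theorems 2 and 3 use a fully infected start. For other initial states, the guarantee is the one in Theorem 1.

## A Proofs

### A.1 Notation

We write $\mathbb P_x$ for the law of the process started from $x$, and $\operatorname{cut}(A)$ for the number of edges leaving a vertex set $A$. For the pair $(u,v)$ under test and a state $x$ with $x_v=0$, let
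$$
g(x)=\mathbb P_x\big(X_v(t)=1\text{ for some }t\in(0,\delta]\big).
$$
Infection of $v$ needs an incoming arrow or an import, so $g(x)\le r\delta$. If also $x_u=1$, let $x^-$ be $x$ with $u$ made healthy, and put $\psi(x)=g(x)-g(x^-)$. Let $x_i=X(\sigma_i-)$.

### A.2 Setup

We use the following known results.

**(F1) Freedman's inequality [22].** Let $S$ be a sum of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most $\nu$. Then $\mathbb P(|S|\ge y)\le2\exp(-y^2/(2\nu+2y/3))$.

**(F2) Self-duality [2].** In the standard model started fully infected, the probability that all of $A$ is healthy at time $t$ equals the probability that the process started from $A$ is extinct at time $t$.

**(F3) Likelihood of a jump process.** The likelihood of a trajectory of a finite Markov chain is the product of the rates of its jumps, times $\exp(-\int\text{total jump rate})$. Consequently, for two chains with the same initial state and rates $q,\bar q$,
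$$
\mathrm{KL}(P\,\|\,\bar P)=\mathbb E_P\int_0^T\sum_{y\ne X(t)}\phi\big(q(X(t),y),\bar q(X(t),y)\big)\,dt .
$$
Here $\phi(a,a')=a\log(a/a')-a+a'\le(a-a')^2/a'$ and $\phi(0,0)=0$.

**(F4) Subcubic expanders.** There is $h_0\in(0,1]$ such that, for every $N'\ge1$, some connected graph on $N'$ vertices has maximum degree at most $3$ and $\operatorname{cut}(S)\ge h_0|S|$ whenever $|S|\le N'/2$. For large even $N'$, take a random cubic graph [23]. For large odd $N'$, subdivide one edge of such a graph. For bounded $N'$, take a path.

The last two facts are needed only for Theorem 3.

**(F5) Supercritical estimates [17, 18].** For $\lambda>\lambda_c$ there is $c_\lambda>0$ with two properties. On a connected graph with $\ell\ge2$ vertices, the expected extinction time from full infection is at least $\exp(c_\lambda\ell/\log^2\ell)$. On a path with $k$ edges, an infection started at one end reaches the other by time $k/c_\lambda$ with probability at least $c_\lambda$.

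**(F6) Subcritical decay [2, Chapter VI].** For $\lambda<\lambda_c$ and a fully infected start on $\mathbb Z$, the probability $\mathbb P(X_0(t)=1)$ decays exponentially in $t$.

### A.3 Propositions

Propositions 1–3 assume (C1)–(C3) and allow any initial state.

**Proposition 1 (Effect of a recovery).** *Let $(x_u,x_v)=(1,0)$. If $\beta_{uv}=0$, then $0\le\psi(x)\le b\delta/4$. If $\beta_{uv}\ge b$, then $\psi(x)\ge3b\delta/4$.*

**Proposition 2 (Concentration).**
$$
\mathbb P\Big(\sigma_m<\infty,\ \Big|D-\frac1m\sum_{i\le m}\psi(x_i)\Big|\ge\frac{b\delta}4\Big)\le6\exp\Big(-\frac{mb^2\delta}{10800\,r}\Big).
$$

**Proposition 3 (Supply of trials).** *With probability at least $1-e^{-m}$, every $T$ with $O_u(T)\ge21rm$ satisfies $\tau_m\le T$.*

**Proposition 4 (Persistence).** *There are absolute constants $\lambda_1,C_1$ with the following property. Consider the standard model with $\lambda\ge\lambda_1$ on a connected graph with $n\ge2$ vertices, started fully infected. For every vertex $w$ and every $T\ge1$,*
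$$
\mathbb P\big(O_w(T)<T/16\big)\le2e^{-T}+C_1Te^{-n}.
$$

**Proposition 5 (Divergence).** *There are absolute constants $\lambda_2,C_2$ with the following property. Let $n$ be sufficiently large, $4\le d\le\Delta<n$, $\lambda_2/d\le\lambda\le n$, $T\le n^5$ and $N=\lfloor n/2\rfloor$. There are $N!$ connected graphs $G_\pi$ on $V$ of maximum degree at most $\Delta$, a set $V_2\subset V$ and a law $Q$ such that:*

1. *every vertex of $V_2$ has degree at most $d$ in every $G_\pi$, and the neighbourhoods of these vertices determine $\pi$;*
2. *the law $P_\pi$ of the fully infected standard model on $G_\pi$, observed on $[0,T]$, satisfies $\mathrm{KL}(P_\pi\|Q)\le C_2NT/(\lambda d^2\Delta)$.*

### A.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** Since $b\le r$ and $r\delta\le1$, we have $m\ge\log(7/\eta)$. The exceptional events of Propositions 2 and 3 therefore have total probability at most $6\eta/7+\eta/7$, and neither depends on $T$. Outside them, Proposition 1 shows that a completed test has $D>b\delta/2$ for an edge and $D<b\delta/2$ for a non-edge. Proposition 3 shows that the test is completed once $O_u(T)\ge21rm$. ∎

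**Proof of Theorem 2.** Take $\lambda_0=\max(1,\lambda_1,\lambda_2)$.

*Step 1: Upper bound.* Run REST on every ordered pair, with the parameters of Corollary 1 and $\eta=n^{-4}$. Propose as neighbours of $v$ those $u$ for which $u\to v$ is declared. Take $T=336rm=O(\lambda d^2\Delta\log n)$. For large $n$ we have $4\log n\le T\le n^5$.

By Proposition 4, every $u$ has $O_u(T)\ge21rm$, except with probability at most $2n^{-3}+C_1n^6e^{-n}$. The conclusion of Theorem 1 holds for all pairs with $\deg v\le d$, except with probability at most $n^{-2}$. The sum is at most $1/n$ for large $n$.

*Step 2: Lower bound.* Let $T\le c\lambda d^2\Delta\log n$ with $c\le1$, so that $T\le n^5$. Draw $\pi$ uniformly in Proposition 5. The mutual information between $\pi$ and the trajectory is at most $\max_\pi\mathrm{KL}(P_\pi\|Q)\le cC_2N\log n$. For large $n$ we have $\log N!\ge\frac12N\log n$. By Fano's inequality, any estimator identifies $\pi$ with probability at most
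$$
\frac{cC_2N\log n+\log2}{\frac12N\log n}.
$$
This is below $1/2$ for small $c$ and large $n$. Success at level $d$ identifies $\pi$, which proves the bound. ∎

**Proof of Theorem 3(a).** Fix a vertex $w$ and a connected subgraph $H\ni w$ with $\ell=\lceil\log^2n\rceil$ vertices. Let $\zeta$ be the extinction time of the fully infected process that uses only the arrows of $H$. By monotonicity, that process dies within time $T$ with probability at least $\mathbb P(\zeta\le T)$ from any state. Hence $\mathbb E\zeta\le T/\mathbb P(\zeta\le T)$, and (F5) gives
$$
\mathbb P(\zeta\le T)\le T\exp(-c_\lambda\ell/\log^2\ell)\le n^{-3}
$$
for large $n$. On $\{\zeta>T\}$, the process $X$ has an infected vertex in $H$ throughout $[0,T]$.

Split $[0,T]$ into $K=\lfloor T/(1+\ell/c_\lambda)\rfloor$ blocks of length $1+\ell/c_\lambda$. Call a block good if $H$ is entirely healthy at its start, or if $w$ is infected for at least one unit of time within it. By the second part of (F5), each block is good with conditional probability at least $c_\lambda/e$ given the past. Indeed, once reached, $w$ stays infected for one unit of time with probability $1/e$.

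A Chernoff bound gives at least $c_\lambda K/(2e)$ good blocks, except with probability $\exp(-c_\lambda K/(8e))$. Use Corollary 1 with $d=\Delta$ and $\eta=n^{-4}$, which is allowed since $\lambda_c>1$. For large $C_\lambda$ we obtain $O_w(T)\ge21rm$, except with probability $2n^{-3}$. A union bound over vertices and pairs completes the proof. ∎

**Proof of Theorem 3(b).**

*Step 1: Many quiet blocks.* Construct the fully infected process on $\mathbb Z$. By (F6), each site has a finite expected number of infections, so it is eventually healthy forever. Choose $t_0\ge1$ such that, with probability at least $1/2$, sites $i-1$ and $i+4$ are both healthy at all times $t\ge t_0$. Let $E_i$ be the event that this happens, that each of $i,\dots,i+3$ has a recovery mark in $[0,1]$, and that no arrow enters any of these four sites during $[0,t_0]$.

All three conditions are preserved by adding recovery marks and deleting arrows. Harris's correlation inequality therefore gives $\mathbb P(E_i)>0$. By the ergodic theorem, the number of $i\in6\mathbb Z\cap[2,n-4]$ for which $E_i$ holds tends to infinity.

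Call such a block $\{i,\dots,i+3\}$ of the path $\{1,\dots,n\}$ *quiet* if its four vertices recover by time $1$ and are never reinfected. The process on the path lies below the process on $\mathbb Z$, so $E_i$ makes the block quiet. The number of quiet blocks thus tends to infinity in probability.

*Step 2: Ambiguity.* Swap the two middle labels of a quiet block. This replaces two edges inside the block by two others. No observed jump changes its rate. The total jump rate changes by at most $2\lambda$ on $[0,1]$ and is unchanged afterwards. By (F3), the likelihood is multiplied by at least $e^{-2\lambda}$.

A labelling with at least $q$ quiet blocks therefore has posterior probability at most $e^{2\lambda}/q$. Each path corresponds to two labellings. So for every fixed $q$, the success probability is at most $2e^{2\lambda}/q+o(1)$. ∎

### A.5 Proofs of propositions

**Proof of Proposition 1.** Run the processes from $x$ and $x^-$ on the same graphical construction. By monotonicity, $\psi(x)$ is the probability that $v$ is infected within the window in the first process but not in the second.

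This event requires an infection path from $(u,0)$ to $v$. Erasing loops gives a time-ordered chain of arrows through distinct vertices. If $\beta_{uv}=0$, the chain has at least two arrows, so $\psi(x)\le\kappa_{uv}(\delta)\le b\delta/4$.

Now let $\beta=\beta_{uv}\ge b$. Consider the event that $(0,\delta]$ contains:

- at least one arrow $u\to v$;
- no other arrow into $v$ and no import at $v$;
- no arrow into $u$, no import at $u$ and no recovery mark at $u$.

On this event $v$ is infected in the first process, while $u$ and $v$ stay healthy in the second. The Poisson processes involved are independent, so
$$
\psi(x)\ge(1-e^{-\beta\delta})\,e^{-\delta(r_v-\beta+r_u+\gamma_u)}\ge\beta\delta\,e^{-1/4}\ge\tfrac34b\delta. \qquad ∎
$$

**Proof of Proposition 2.** Merge the recovery marks of $u$ with the sham clock. The result is a Poisson process with independent labels, each being "recovery" with probability $p=\gamma_u/(1+\gamma_u)\in[1/3,2/3]$. The time $\sigma_i$ is a point of this process, selected without reference to its label.

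Let $\mathcal G_i$ be generated by $\sigma_i$ and the whole history strictly before it. This includes the outcomes of all earlier trials. After $\sigma_i$, the process restarts from $x_i^-$ if $Z_i=1$, and from $x_i$ otherwise. On $\{\sigma_i<\infty\}$, the strong Markov property gives
$$
\mathbb E[Z_i\mid\mathcal G_i]=p,\quad \mathbb E[Z_iY_i\mid\mathcal G_i]=p\,g(x_i^-),\quad \mathbb E[(1-Z_i)Y_i\mid\mathcal G_i]=(1-p)\,g(x_i).
$$
Centre these three variables, and set the centred terms to zero when $\sigma_i=\infty$. This gives three martingale difference sequences bounded by $1$.

Put $\theta=b\delta$ and $\mu=r\delta$, so $\theta\le\mu\le1$. The conditional variances are at most $1$, $\mu$ and $\mu$ respectively. Let $\bar g$ and $\bar g^-$ be the averages of $g(x_i)$ and $g(x_i^-)$ over $i\le m$. By (F1), outside an event of probability at most $6\exp(-m\theta^2/(10800\mu))$, the following hold whenever $\sigma_m<\infty$:
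$$
\Big|\sum Z_i-pm\Big|\le\frac{m\theta}{60\mu},\qquad
\Big|\sum Z_iY_i-pm\bar g^-\Big|\le\frac{m\theta}{60},\qquad
\Big|\sum(1-Z_i)Y_i-(1-p)m\bar g\Big|\le\frac{m\theta}{60}.
$$
The first bound shows that each group has at least $19m/60$ trials. Since $\bar g^-\le\mu$, the first two give $|\sum Z_iY_i-\bar g^-\sum Z_i|\le m\theta/30$. The mean of the recovery group is therefore within $2\theta/19$ of $\bar g^-$. In the same way, the mean of the sham group is within $2\theta/19$ of $\bar g$. Hence $|D-(\bar g-\bar g^-)|\le4\theta/19<\theta/4$. ∎

**Proof of Proposition 3.** Let $A_i=\int_{\tau_{i-1}}^{\sigma_i}X_u(t)\,dt$, with $A_i=0$ if $\tau_{i-1}=\infty$. Write $A_1=A^{10}+A^{11}$ according to the value of $(X_u,X_v)$.

In state $(1,0)$, a trial starts at rate $1+\gamma_u\ge1$. Thus $\mathbb E_xA^{10}\le1$ for every $x$. Before $\sigma_1$, the pair can leave $(1,0)$ only through an infection of $v$, which has rate at most $r$. The number of transitions $(1,1)\to(1,0)$ before $\sigma_1$ exceeds the number of these exits by at most one. Taking expectations,
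$$
\gamma_v\,\mathbb E_xA^{11}\le1+r\,\mathbb E_xA^{10}\le1+r .
$$
Therefore $\sup_x\mathbb E_xA_1\le1+2(1+r)\le5r$.

We have $A_1^k=k\int_0^{\sigma_1}X_u(t)\big(\int_t^{\sigma_1}X_u\big)^{k-1}dt$. The Markov property and induction give $\mathbb E_xA_1^k\le k!(5r)^k$, so $\mathbb E_xe^{A_1/(10r)}\le2$. Applying this at each $\tau_{i-1}$,
$$
\mathbb P\Big(\sum_{i\le m}A_i\ge20rm\Big)\le2^me^{-2m}\le e^{-m}.
$$
Outside this event, every $T<\tau_m$ satisfies $O_u(T)\le\sum_{i\le m}A_i+m\delta<21rm$. ∎

**Proof of Proposition 4.** Apply Lemma 2 to a spanning tree rooted at $w$, obtaining an ordering $w_1=w,w_2,\dots,w_n$. We use the sites and bonds of Lemma 3. Fix a sufficiently small absolute constant $\varepsilon$, and take $s$ and $\lambda_1$ from that lemma. Put $M=\lfloor T/s\rfloor$, so that $M\ge T$ and $Ms\ge T/2$.

*Step 1: Contours.* Call a site $(j,t)$ healthy if $X_{w_j}(ts)=0$. No site with $t=0$ is healthy. For each healthy site with $t<M$, take the diamond $\{|x-j|+|y-t|\le1\}$ and intersect it with the strip $1\le x\le n$. Orient the boundary of each piece clockwise and cancel shared sides. The remaining directed graph has equal in-degree and out-degree at every point, so it splits into edge-disjoint simple cycles. Its edges are of four kinds:

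- rightward diagonals, which are upper sides of diamonds;
- leftward diagonals, which are lower sides;
- upward edges of length $2$ on $x=1$, one for each healthy site of column $1$;
- downward edges of length $2$ on $x=n$.

A leftward edge separates a healthy site $(j,t)$ from an infected site $(j\pm1,t-1)$. It therefore marks a failed bond, and distinct edges mark distinct bonds.

*Step 2: Crossing cycles.* A cycle meeting both $x=1$ and $x=n$ contains a path of diagonals from $x=n$ to $x=1$. This path has $L\ge n-1$ leftward edges and at most $L$ rightward edges. There are at most $M+1$ starting points and $5^{2L}$ step sequences. By Lemma 3, such a cycle exists with probability at most
$$
(M+1)\sum_{L\ge n-1}(25\varepsilon)^L\le(M+1)e^{-n}.
$$

*Step 3: The other cycles.* Suppose there is no crossing cycle, and column $1$ has at least $M/4$ healthy sites with $t<M$. Consider the cycles that contain an upward edge. If one of them has $\ell$ leftward edges, then it has $\ell$ rightward edges. It has at most $\ell$ upward edges, since each climbs by $2$ and each diagonal descends by at most $1$. Together these cycles have $L\ge M/4$ leftward edges and at most $3L$ edges.

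The family is determined by one starting upward edge per cycle and the concatenated sequence of steps, because a simple cycle ends at its first return. This gives at most $2^M6^{3L}$ possibilities. The probability of this case is at most
$$
2^M\sum_{L\ge M/4}(216\varepsilon)^L\le e^{-M}.
$$

*Step 4: Occupation time.* Column $1$ has at least $M/2$ sites with $t<M$. Outside the events of Steps 2 and 3, the vertex $w$ is therefore infected at the start of at least $M/4$ of the intervals $[ts,(t+1)s)$ with $t<M$.

The number $R$ of recovery marks of $w$ in $[0,Ms]$ satisfies
$$
\mathbb P(R\ge M/8)\le s^{M/8}\,\mathbb Es^{-R}\le s^{M/8}e^M\le e^{-M},
$$
since $s\le e^{-16}$. If $R<M/8$, then $w$ is infected throughout at least $M/8$ intervals, and $O_w(T)\ge Ms/8\ge T/16$. Summing the three probabilities proves the claim with $C_1=2/s$. ∎

**Proof of Proposition 5.**

*Step 1: The graphs.* Split $V$ into $V_1$ and $V_2$ with $|V_2|=N$, and choose $V_1'\subseteq V_1$ of size $N$. Place on $V_1$ the graph of Lemma 4 with $k=\Delta$, and on $V_2$ the graph with $k=d$. Call these the base graphs. For a bijection $\pi:V_2\to V_1'$, form $G_\pi$ by adding the edges $\{v,\pi(v)\}$. These graphs are connected, have maximum degree at most $\Delta$, and satisfy the first claim.

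Let $Q$ be the law of the fully infected SIS process with recovery rate $1$, no imports, rate $\lambda$ on base edges, and rate $\lambda/N$ in both directions on every pair in $V_2\times V_1'$.

*Step 2: Estimates without the matching.* Let $\mathbb P^0$ and $\mathbb E^0$ refer to the process on the base graphs alone, in which the two sides are independent. By monotonicity, $\mathbb E_\pi f(X(t))\le\mathbb E^0f(X(t))$ for every decreasing function $f$.

Put $\rho_1=1/(h\lambda\Delta)$ and $\rho_2=1/(h\lambda d)$. Take $\lambda_2=2^{100}/h$, so both are at most $2^{-100}$. Apply Lemma 5 with $J=\lfloor N/8\rfloor$. For large $n$, all $t\le n^5$ and $i=1,2$,
$$
\mathbb P^0(A\text{ is healthy at time }t)\le2\rho_i^{|A|}\qquad\text{for }A\subseteq V_i,\ |A|\le n/40. \tag{1}
$$

Let $F$ be the fraction of healthy vertices in $V_1'$ at time $t$. A union bound in (1) gives
$$
\mathbb P^0(F>1/2)\le2^{N+1}\rho_1^{\lfloor n/40\rfloor}\le2^{-n}. \tag{2}
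$$

For $v\in V_2$, let $K_v$ be its number of infected base neighbours. By Lemma 4 applied to $\{v\}$, we can fix $a=\lceil hd\rceil$ base neighbours of $v$. For large $n$ we have $a+1\le n/40$. If $K_v<a/2$, more than half of the fixed neighbours are healthy. Hence (1) gives
$$
\mathbb E^0\frac{1-X_v}{1+K_v}\le\frac{4\rho_2}a+2^{a+1}\rho_2^{1+a/2}\le\frac{6\rho_2}{hd}. \tag{3}
$$

*Step 3: The divergence.* Fix $v\in V_2$ and put $u=\pi(v)$. When healthy, $v$ is infected at rate $\lambda(K_v+X_u)$ under $P_\pi$, and at rate $\lambda(K_v+1-F)$ under $Q$. The squared difference of the two brackets is $(F-(1-X_u))^2$, which is at most $\min(1,F+1-X_u)$.

If $F\le1/2$, the second bracket is at least $(1+K_v)/2$. If $1/2<F<1$, it is at least $1/N$. If $F=1$, the rates agree. So the contribution of $v$ to the integrand in (F3) is at most
$$
2\lambda\,\frac{1-X_v}{1+K_v}\,(F+1-X_u)+\lambda N\,\mathbf 1\{F>1/2\}.
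$$
This is a decreasing function of $X$. Independence of the two sides under $\mathbb P^0$, together with (1)–(3), bounds its expectation under $P_\pi$ by
$$
2\lambda\cdot\frac{6\rho_2}{hd}\cdot4\rho_1+\lambda N2^{-n}\le\frac{49}{h^3\lambda d^2\Delta}
$$
for large $n$, since $\lambda,d,\Delta\le n$.

Exchanging the two sides bounds the contribution of each vertex of $V_1'$ by $49/(h^3\lambda d\Delta^2)$, which is no larger. All other rates agree under $P_\pi$ and $Q$. Summing over the $2N$ vertices and integrating over time gives the second claim with $C_2=98/h^3$. ∎

### A.6 Technical Lemmas

**Lemma 1 (Indirect transmission).** *We have $\kappa_{uv}(\delta)\le\delta^2r_v\sum_z\beta_{uz}$. If $B=\max_z\beta_{uz}$, $\Lambda=\max_zr_z$ and $\Lambda\delta\le1$, then also $\kappa_{uv}(\delta)\le B\Lambda\delta^2$.*

*Proof.* A chain needs an arrow from $u$ to a vertex other than $v$, and an arrow into $v$ from a vertex other than $u$. These events are independent, which gives the first bound.

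A fixed path with $k$ edges carries a time-ordered chain with probability at most $\delta^k/k!$ times the product of its rates. Bound the first rate by $B$ and sum over the remaining edges backwards from $v$. The products then total at most $B\Lambda^{k-1}$. Finally, $\sum_{k\ge2}B\Lambda^{k-1}\delta^k/k!\le B\Lambda\delta^2$. ∎

**Lemma 2 (Tree ordering, after [20]).** *The vertices of a rooted tree can be ordered as $w_1,\dots,w_n$, starting at the root, so that each path from $w_j$ to $w_{j+1}$ has at most three edges and each edge lies on at most two of these paths.*

*Proof.* A depth-first tour traverses each edge twice. List vertices of even depth at their first visit and vertices of odd depth at their last visit. Every step from odd to even depth begins or ends at a listing moment, and every second step is of this kind. Consecutive listing moments are therefore at most three steps apart. The path from $w_j$ to $w_{j+1}$ lies within the corresponding segment of the tour, and these segments share no step. ∎

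**Lemma 3 (Bond failures).** *Consider the standard model on a connected graph, with a spanning tree ordered as in Lemma 2. A* site *is a pair $(j,t)$ of integers with $1\le j\le n$, $t\ge0$ and $j+t$ odd. A* bond *joins sites $(i,t-1)$ and $(j,t)$ with $|i-j|=1$. Given $s>0$, it* fails *if $X_{w_i}((t-1)s)=1$ and $X_{w_j}(ts)=0$.*

*For every $\varepsilon>0$ there are $s\le e^{-16}$ and $\lambda_1$, depending only on $\varepsilon$, such that for $\lambda\ge\lambda_1$ any $L$ given bonds all fail with probability at most $\varepsilon^L$.*

*Proof.* By the Markov property, it suffices to treat $J\ge1$ bonds in one time interval of length $s$, from an arbitrary state. By parity, these bonds correspond to distinct pairs $\{w_j,w_{j+1}\}$. Let $W$ be the set of vertices on their tree paths, so $|W|\le4J$. The number $R$ of recovery marks in $W$ during the interval satisfies
$$
\mathbb P(R\ge J/4)\le s^{J/4}\,\mathbb Es^{-R}\le(e^4s^{1/4})^J.
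$$

Suppose that $R<J/4$ and all $J$ bonds fail. Each vertex is an endpoint of at most two of the bonds, so at least $J/2$ bonds have no recovery mark at either endpoint. For each of these, one endpoint is infected throughout the interval and the other is healthy throughout. At every moment, its tree path contains an edge with exactly one infected end. Each edge lies on at most two paths, so the total infection rate $\Phi(t)$ of the vertices in $W$ is at least $\lambda J/4$ throughout the interval.

Let $I(t)$ count the infections in $W$, with time measured from the start of the interval. Infections and recoveries alternate at each vertex, so on the same event $I(s)\le|W|+R\le5J$. The process $2^{-I(t)}\exp(\frac12\int_0^t\Phi)$ is a martingale of mean one. By Markov's inequality, the event has probability at most $(32e^{-\lambda s/8})^J$.

The total is at most $(e^4s^{1/4}+32e^{-\lambda s/8})^J$. Choose $s$ small and then $\lambda_1$ large. ∎

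**Lemma 4 (Expanders of every degree).** *Let $h=h_0/128$, $N\ge8$ and $4\le k\le2N$. There is a connected graph on $N$ vertices with maximum degree at most $k-1$ and $\operatorname{cut}(A)\ge hk|A|$ for all $|A|\le N/8$.*

*Proof.* Put $q=\max(1,\lfloor k/8\rfloor)\ge k/16$ and $N'=\lfloor N/q\rfloor$. Divide the vertices into $N'$ cliques with sizes between $q$ and $2q-1$. Join two cliques completely when they are adjacent in the graph of (F4). The result is connected, and its degrees are at most $8q-5\le k-1$.

Given $A$, let $S$ be the set of cliques with more than half their vertices in $A$. Then $|S|\le2|A|/q\le N'/2$. Each vertex of $A$ outside these cliques has at least $q/2$ neighbours outside $A$ in its own clique. The cliques in $S$ contain at most $2q|S|$ vertices of $A$. By (F4), these vertices send at least $h_0|S|q^2/4$ edges to vertices outside $A$. Thus $\operatorname{cut}(A)\ge h_0q|A|/8\ge hk|A|$. ∎

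**Lemma 5 (Healthy sets).** *Let $J\ge1$ be an integer and $\rho\in(0,1)$. Suppose that $\lambda\operatorname{cut}(A)\ge|A|/\rho$ whenever $|A|\le J$. In the fully infected standard model, for $|A|\le J$,*
$$
\mathbb P(A\text{ is healthy at time }t)\le\rho^{|A|}+tJ\rho^{J-1}.
$$

*Proof.* Let $f(A)=\rho^{\min(|A|,J)}$, and let $\mathcal L$ be the generator acting on the infected set. For $|A|<J$,
$$
\mathcal Lf(A)=\rho^{|A|}\big(|A|(\rho^{-1}-1)-\lambda\operatorname{cut}(A)(1-\rho)\big)\le0 .
$$
For $|A|=J$ we have $\mathcal Lf(A)\le J\rho^{J-1}$, and for $|A|>J$ we have $\mathcal Lf(A)=0$. Since $f\ge0$ and $f(\emptyset)=1$, Dynkin's formula bounds the probability of extinction by time $t$, starting from $A$, by $f(A)+tJ\rho^{J-1}$. The claim follows from (F2). ∎
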